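# The Equivalence of Five Basic Theorems for Higher Order Smooth Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proved that five first order principles of subdifferential calculus are equivalent when each is required on all finite powers of a Banach space $X$. We extend the equivalence to every finite order $k$, for subdifferentials defined by $C^\nu$ test functions with $\max(2,k)\le\nu\le\infty$. The errors in all derivatives up to order $k$ are measured in norm, and the mean value inequality is stated for finite sums. Any one of the five principles on $X$ alone implies all five on every finite power. This happens exactly when $X$ is reflexive, has a $C^\nu$ bump function and contains no copy of $\ell_m$ for even $m\le k$. In particular the second order fuzzy sum rule, which fails in infinite dimensional Hilbert space, holds in $\ell_p$ for $2<p<\infty$. At order one we obtain the corresponding theorem for Hölder smooth subdifferentials.

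**Keywords:** Subdifferentials, subjets, fuzzy sum rules, mean value inequalities, extremal principles, smooth bump functions.

**AMS subject classification:** Primary 49J52; Secondary 46B20, 49L25.

## 1 Introduction

The calculus of smooth subdifferentials can be built on a Lipschitz, a local or a nonlocal fuzzy sum rule, on the multidirectional mean value inequality of Clarke and Ledyaev [2], or on the extremal principle. Zhu [21] showed that these five statements are equivalent if each is assumed on every power $X^N$. Ioffe [11] and Lassonde [13, 14] developed such equivalences for axiomatic subdifferentials, again using product spaces. These results concern first derivatives.

At second order the picture is different. In finite dimensions a fuzzy sum rule follows from the theorem of sums of Crandall and Ishii (see [3, 6, 12]). Deville and El Haddad [6] gave counterexamples in infinite dimensional Hilbert space.

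The purpose of this paper is to prove Zhu's equivalence at every order $k$ for $C^\nu$ test functions, $\nu\ge\max(2,k)$, to remove the powers from its hypotheses, and to identify the spaces in which the principles hold. Among reflexive spaces with a $C^\nu$ bump, the only obstructions are the spaces $\ell_m$ with $m$ even and $m\le k$. At order one the argument also removes the powers from the Hölder case of Zhu's theorem. The bornological subdifferentials, which [21] also covers, are not treated here.

Section 2 contains the main theorem and some consequences. Section 3 contains the proof.

## 2 The Main Result and some of its Consequences

### 2.1 The main result

Call a pair $(\beta,k)$ *admissible* in either of the following cases:

- $\beta=C^\nu$ with $2\le\nu\le\infty$, and $k$ is an integer with $1\le k\le\nu$;
- $\beta=H(s)$ with $0<s\le1$, and $k=1$.

**Theorem 2.1** *Let $X\neq\{0\}$ be a real Banach space and let $(\beta,k)$ be admissible. The following are equivalent:*

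a. *$X$ has a $\beta$-Lipschitz local fuzzy sum rule of order $k$;*

b. *$X$ has a $\beta$-nonlocal fuzzy sum rule of order $k$;*

c. *$X$ has a $\beta$-multidirectional mean value inequality of order $k$;*

d. *$X$ has a $\beta$-local fuzzy sum rule of order $k$;*

e. *$X$ has a $\beta$-extremal principle of order $k$;*

f. *for every positive integer $N$, the space $X^N$ has all five properties;*

g. *$X$ is reflexive, has a $\beta$-smooth bump function, and has no subspace isomorphic to $\ell_m$ for an even integer $m$ with $2\le m\le k$.*

We now define the terms. A function $g$ is $H(s)$-smooth on an open set if it is $C^1$ there and, at each point $x$ of the set,
$$g(x+h)-g(x)-\langle g'(x),h\rangle=O(\|h\|^{1+s}).$$
All derivatives are Fréchet derivatives. A bump is a function with nonempty bounded support. We write $B_X$ for the closed unit ball, $\delta_S$ for the indicator function of $S$, and $[x,Y]=\{x+t(y-x):y\in Y,\ 0\le t\le1\}$. Lower semicontinuous (lsc) functions may take the value $+\infty$.

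Let $\mathcal P_k(X)$ be the space of continuous polynomials $P=P^{[1]}+\dots+P^{[k]}$, where $P^{[l]}$ is $l$-homogeneous. Its norm is $\|P\|=\sum_l\sup_{B_X}|P^{[l]}|$. The Taylor polynomial of $g$ at $x$, without its constant term, is
$$T_xg(h)=\sum_{l=1}^k \frac1{l!}\,g^{(l)}(x)(h,\dots,h).$$

**Definition 2.2** Let $f$ be lsc and finite at $x$. A *test function* for $f$ at $x$ is a function $g$, $\beta$-smooth near $x$, such that $f-g$ has a local minimum at $x$. The set of the polynomials $T_xg$ of all such $g$ is denoted by $D^k_\beta f(x)$. For a closed set $S$ put $N^k_\beta(x,S)=D^k_\beta\delta_S(x)$.

In the next three definitions $f_1,\dots,f_N$ are any finite number of lsc functions on $X$. For $C\subset X$ put
$$\Lambda(C)=\lim_{\eta\downarrow0}\ \inf\Big\{\sum_n f_n(x_n):\operatorname{diam}(x_1,\dots,x_N)\le\eta,\ d(x_1,C)\le\eta\Big\}.$$

**Definition 2.3** The *nonlocal fuzzy sum rule of order $k$* asserts the following. If the $f_n$ are bounded below, $\Lambda(X)<\infty$ and $\varepsilon>0$, there are $x_n$ and $P_n\in D^k_\beta f_n(x_n)$ with
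$$\operatorname{diam}(x_1,\dots,x_N)\cdot\max\big(1,\|P_1^{[1]}\|,\dots,\|P_N^{[1]}\|\big)<\varepsilon,$$
$$\sum f_n(x_n)<\Lambda(X)+\varepsilon,\qquad\Big\|\sum P_n\Big\|<\varepsilon .$$

**Definition 2.4** The *multidirectional mean value inequality of order $k$* asserts the following. Let $Y$ be nonempty, closed and convex, and put $L_Y=\{v:Y+\mathbb Rv=Y\}$. Suppose the $f_n$ are finite at $x$ and bounded below on $[x,Y]+hB_X$ for some $h>0$. Let $r<\Lambda(Y)-\sum f_n(x)$ and $\varepsilon>0$. Then there are $x_n\in[x,Y]+\varepsilon B_X$, $P_n\in D^k_\beta f_n(x_n)$ and $R\in N^k_\beta(0,L_Y)$ with
$$\operatorname{diam}(x_1,\dots,x_N)<\varepsilon,\qquad\sum f_n(x_n)<\Lambda([x,Y])+|r|+\varepsilon,$$
$$r<\Big\langle\sum P_n^{[1]},y-x\Big\rangle+\varepsilon\|y-x\|\quad(y\in Y),\qquad\Big\|\sum P_n+R\Big\|<\varepsilon .$$

**Definition 2.5** The *local fuzzy sum rule of order $k$* asserts the following. Suppose the $f_n$ are finite at $x$ and, for some $h>0$,
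$$\sum f_n(x)\le\lim_{\eta\downarrow0}\ \inf\Big\{\sum f_n(x_n):x_n\in x+hB_X,\ \operatorname{diam}(x_1,\dots,x_N)\le\eta\Big\}.\tag{1}$$
Then for every $\varepsilon>0$ there are $x_n$ and $P_n\in D^k_\beta f_n(x_n)$ with
$$\|x_n-x\|<\varepsilon,\qquad |f_n(x_n)-f_n(x)|<\varepsilon,\qquad\Big\|\sum P_n\Big\|<\varepsilon .$$
The *Lipschitz local rule* is the special case in which $\sum f_n$ has a finite local minimum at $x$ and all but one of the $f_n$ are Lipschitz near $x$.

A point $x\in S_1\cap S_2$ is *locally extremal* for closed sets $S_1,S_2$ if $(S_1-a_i)\cap S_2\cap U=\emptyset$ for some neighborhood $U$ of $x$ and some sequence $a_i\to0$.

**Definition 2.6** The *extremal principle of order $k$* asserts that, for every such $x$ and every $\varepsilon>0$, there are $x_n\in S_n\cap(x+\varepsilon B_X)$ and $P_n\in N^k_\beta(x_n,S_n)$, $n=1,2$, with $\|P_1^{[1]}\|=1$ and $\|P_1+P_2\|<\varepsilon$.

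**Remark 2.7** For $k=1$ these are the principles of [21], except that Definition 2.4 allows several functions. The condition involving $R$ then follows from the mean value inequality itself. When $k=1$ it suffices in Theorem 2.1 to assume (c) for one function. Indeed, Section 3.1 uses nothing more, and for $k=1$ it already yields condition (h) of Section 3.

### 2.2 Spaces in which the principles hold

For $\beta=C^\nu$, reflexivity in (g) can be replaced by the absence of a subspace isomorphic to $c_0$. This is because a space with a $C^2$ bump and no such subspace is superreflexive [9].

A smooth bump alone is not enough. The space $c_0$ has a Lipschitz $C^\infty$ bump, but it has none of the five properties for any admissible pair. In particular, in the Hölder case the sufficient condition [21, Theorem 2.9] should be read with a uniformly Hölder derivative.

The norm of $\ell_p$ is $C^k$ away from the origin when $k<p$. By Kurzweil's theorem, $\ell_p$ has no $C^k$ bump if $k\ge p$ and $p$ is not an even integer (see [1] and [7, Chapter V]). Also, $\ell_p$ contains no $\ell_m$ with $m\ne p$, whereas $L_p[0,1]$ contains $\ell_2$. This gives:

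**Theorem 2.8** *Let $k\ge2$, $\beta=C^k$ and $1\le p<\infty$. Each of the five principles of order $k$ holds in $\ell_p$ if and only if $p>k$. None of them holds in $L_p[0,1]$.*

Deville [5] proved that an infinite dimensional space with a $C^\infty$ bump contains $c_0$ or some $\ell_m$ with $m$ even. So for $\beta=C^\infty$ the principles hold at all orders exactly when $X$ is finite dimensional.

### 2.3 Second order sum rules

To my knowledge the second order sum rule, with the error in the Hessians small in norm, was known only in finite dimensions [3, 6, 12]. In Hilbert space the lemma of Lions [17] (see also [4]) controls the Hessians on a finite dimensional subspace. The remaining error has to be absorbed by a hypothesis on the equation. In the spaces of Theorem 2.1 no such hypothesis is needed, and the finite dimensional uniqueness argument of [6] applies.

**Corollary 2.9** *Let $X$ be reflexive, with a $C^2$ bump and no subspace isomorphic to $\ell_2$, and let $\beta=C^2$. Let $H:X\times\mathcal P_2(X)\to\mathbb R$ be uniformly continuous. Suppose $v$ and $-u$ are bounded and lsc and, for every $x$,*
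$$v(x)+H(x,P)\ge0\quad\big(P\in D^2_\beta v(x)\big),\qquad u(x)+H(x,-P)\le0\quad\big(P\in D^2_\beta(-u)(x)\big).$$
*Then $u\le v$.*

*Proof.* Apply (b) to $v$ and $-u$. It gives
$$\inf(v-u)+\varepsilon>v(x_1)-u(x_2)\ge H(x_2,-P_2)-H(x_1,P_1),$$
with $\|x_1-x_2\|<\varepsilon$ and $\|P_1+P_2\|<\varepsilon$. Let $\varepsilon\to0$. ∎

## 3 Proof of Theorem 2.1

A *regular bump* is a $\beta$-smooth function $b:X\to[0,1]$ such that $b(0)=1$, $b(x)=0$ for $\|x\|\ge1$, and the derivatives of $b$ of orders $1,\dots,k$ are bounded. For $\beta=H(s)$ we also require $b'$ to be $s$-Hölder on $X$. We use the auxiliary condition

h. *$X$ is reflexive, has a regular bump, and every continuous $l$-linear form on $X$ with $l\le k$ is weakly sequentially continuous.*

Sections 3.1–3.3 show that each of (a)–(e) and (g) implies (h), and that (d) implies (g). Sections 3.4 and 3.5 show that (h) implies (f). Since (f) contains (a)–(e), this proves the theorem. The main new step is Proposition 3.3.

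We use Stegall's variational principle [19] in the following form. If $W$ is a proper lsc function on a reflexive space, bounded below and with bounded domain, then $W-x^*$ attains its minimum for some functionals $x^*$ of arbitrarily small norm. The values of $W$ at these minimizers tend to $\inf W$ as $x^*\to0$.

### 3.1 Each of (a)–(e), (g) ⇒ reflexivity and a regular bump

Write $X=E\oplus\mathbb Re$ with $E$ a closed hyperplane. For a continuous convex function $\Psi$ on $E$ put
$$F(y+te)=-\Psi(y)-t,\qquad S=\{F\le0\}.$$

**1. The set $S$ has a nonzero normal.** Under (e), apply the extremal principle to $S$ and a singleton $\{z_0\}$ with $F(z_0)=0$, using $a_i=-e/i$.

In the other cases $F$ has a test function at some point:

- Under (a) or (d), apply the rule to $F$ and $-F$.
- Under (b) or (c), apply the rule to the single function $\arctan F$, taking $Y=\{x\}$ and $r=-1$ in (c). Normalize the resulting test function to agree with $\arctan F$ at the point, and compose it with $\tan$.
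- Under (g), take a $\beta$-smooth bump $b_0$ supported in a ball on which $F$ is bounded. Apply Stegall's principle to $F+b_0^{-2}$.

Translating along $e$, we may assume that $F$ vanishes at the point. The test function is then also one for $\delta_S$, and its derivative in the direction $e$ is $-1$.

In all cases we obtain $z=y_0-\Psi(y_0)e$ and a function $g$, $\beta$-smooth near $z$, with
$$g(z)=0,\qquad g\le0\text{ on }S\text{ near }z,\qquad g'(z)\ne0.$$
Let $L$ be a Lipschitz constant of $\Psi$ near $y_0$. Then $g'(z)\le0$ on the cone $\{y+te:t\ge L\|y\|\}$, which has $e$ in its interior. So $\langle g'(z),e\rangle<0$, and we normalize this number to be $-1$.

**2. Reflexivity.** Let $p=1+s$ if $\beta=H(s)$, and $p=2$ otherwise. For small $h\in E$ the two points $y_0\pm h-\Psi(y_0\pm h)e$ lie in $S$. Expanding $g$ at $z$ and adding the two resulting inequalities gives
$$\Delta_h\Psi(y_0):=\Psi(y_0+h)+\Psi(y_0-h)-2\Psi(y_0)\le C\|h\|^p.\tag{2}$$
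If $\Psi$ is Lipschitz, (2) holds for all $h$ after enlarging $C$.

Spaces on which every convex function has such a point were studied, for $p=2$, by Fabian [8] and recently by Wang [20]. We include a direct argument for what we need. Its recursion is modelled on martingale renorming [18].

For $K>0$ define $\Phi_0=\|\cdot\|$ on $E$ and
$$\Phi_{n+1}(y)=\sup_h\Big\{\tfrac12\big(\Phi_n(y+h)+\Phi_n(y-h)\big)-K\|h\|^p\Big\}.$$
These functions are finite, convex and 1-Lipschitz, and they increase with $n$. We claim that $(\Phi_n(0))_n$ is bounded for some $K$.

Suppose not. For each integer $l\ge1$ take $K=4^l$, choose $n$ with $\Phi_n(0)>2l+1$, and put
$$\Psi_l=\max_{0\le i\le n}(\Phi_i-i/n).$$
If $\|y\|\le l$, then $\Phi_n(y)-1>\Phi_0(y)$, so the maximum is attained at some $i\ge1$. The recursion for $\Phi_i$ gives
$$\Psi_l(y)\le\sup_h\Big\{\tfrac12\big(\Psi_l(y+h)+\Psi_l(y-h)\big)-4^l\|h\|^p\Big\}-\frac1n .$$
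Thus $\Delta_h\Psi_l(y)>2\cdot4^l\|h\|^p$ for some $h$. The Lipschitz convex function $\Psi=\sum_l2^{-l}(\Psi_l-\Psi_l(0))$ satisfies $\Delta_h\Psi\ge2^{-l}\Delta_h\Psi_l$ for every $l$. It therefore violates (2) at every point. This proves the claim.

For such a $K$, the limit $\Phi=\lim\Phi_n$ is convex and 1-Lipschitz. It satisfies $\Phi\ge\|\cdot\|$ and $\Delta_h\Phi\le2K\|h\|^p$ everywhere. A continuous convex function with the last property has a $(p-1)$-Hölder derivative [7, Section V.3].

Take $\chi\in C_c^\infty(\mathbb R,[0,1])$ with $\chi(0)=1$. Then
$$y+te\mapsto\chi(\Phi(y)-\Phi(0))\,\chi(t)$$
is a bump on $X$ with a bounded, $(p-1)$-Hölder derivative. A space that has a bump with uniformly continuous derivative is superreflexive [7, Section V.3]. Hence $X$ is reflexive and has an equivalent uniformly convex norm. For $\beta=H(s)$, a rescaling of this bump is regular.

**3. A regular bump for $\beta=C^\nu$.** Give $E$ a uniformly convex norm and use Step 1 with $\Psi=\|\cdot\|^2$. Let $y^*$ be a subgradient of $\Psi$ at $y_0$. By uniform convexity, for each $r>0$ and all sufficiently small $c>0$,
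$$\Psi(y_0+h)\ge\Psi(y_0)+\langle y^*,h\rangle+c\qquad(r\le\|h\|\le2r).$$
Choose first $r$ and then $c$ small, and put
$$G(h)=g\big(z+h-(\langle y^*,h\rangle+c)e\big),\qquad h\in E,\ \|h\|<2r .$$
This function is $C^\nu$, with bounded derivatives up to order $k$. It satisfies $G\le0$ for $\|h\|\ge r$, and $G(0)=g(z-ce)>0$.

Compose $G$ with a function in $C_c^\infty((0,\infty),[0,1])$ that equals $1$ at $G(0)$, and extend by zero. Multiplying by $\chi(t)$ and rescaling gives a regular bump on $X$. ∎

From now on $b$ denotes a regular bump.

### 3.2 (b) or (c) ⇒ (d) ⇒ (a)

The second implication is immediate. For the first, assume (1). Decreasing $h$ preserves (1), so we may assume that $h<\varepsilon$ and that $f_n>f_n(x)-\varepsilon/(2N)$ on $x+hB_X$. Put
$$\lambda=\kappa\big(1-b(2(\cdot-x)/h)\big),$$
with $\kappa>0$ so small that $\|T_y\lambda\|<\varepsilon/(2N)$ for all $y$. For the functions $\tilde f_n=f_n+\lambda+\delta_{x+hB_X}$ we have $\Lambda(X)=\sum f_n(x)$.

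For every $\eta>0$ there are $x_n$ and $\tilde P_n\in D^k_\beta\tilde f_n(x_n)$ with
$$\operatorname{diam}(x_1,\dots,x_N)<\eta,\qquad\sum\tilde f_n(x_n)<\sum f_n(x)+2\eta,\qquad\Big\|\sum\tilde P_n\Big\|<\eta .$$
This follows directly from (b). It also follows from (c) with $Y=X$ and $r=-\eta$. In that case $R$ is the Taylor polynomial of a function with a local maximum at $0$, so it can be absorbed into $\tilde P_1$.

For small $\eta$, condition (1) forces $\sum\lambda(x_n)<\kappa$, and hence $\|x_n-x\|<h/2$. Thus
$$P_n=\tilde P_n-T_{x_n}\lambda\in D^k_\beta f_n(x_n),\qquad\Big\|\sum P_n\Big\|<\eta+\varepsilon/2.$$
The lower bounds on the $f_n$ give $|f_n(x_n)-f_n(x)|<2\eta+\varepsilon/2$. Taking $\eta<\varepsilon/4$ proves (d). ∎

### 3.3 (a), (e) or (g) ⇒ (h), and (d) ⇒ (g)

The first lemma belongs to the theory of smoothness and upper estimates developed by Deville [5] and Gonzalo and Jaramillo [10]. We prove the form we need.

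**Lemma 3.1** *Suppose $X$ has a regular bump and some continuous $l$-linear form on $X$, $l\le k$, is not weakly sequentially continuous. Then $X$ has a complemented subspace isomorphic to $\ell_m$ for an even $m$ with $2\le m\le k$.*

*Proof.* Expanding the form around the weak limits, we find $m\le k$, an $m$-linear form $A$, and weakly null sequences $(x_i^1),\dots,(x_i^m)$ in $B_X$ with $|A(x_i^1,\dots,x_i^m)|\ge1$. Take $m$ minimal. Then $m\ge2$.

We first show that every weakly null sequence $(x_i)$ in $B_X$ has a subsequence satisfying
$$\Big\|\sum a_ix_i\Big\|\le C\|a\|_{\ell_m}.\tag{3}$$
Suppose $x_1,\dots,x_{i-1}$ have been selected, and let $K_i$ be the unit ball of their span. For $1\le l<m$ the forms $b^{(l)}(u)$, $u\in K_i$, constitute a compact set. By minimality of $m$ we can select $x_i$ so that
$$\sum_{l=1}^{m-1}|b^{(l)}(u)(x_i,\dots,x_i)|\le2^{-i-1}\qquad(u\in K_i).$$
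Let $M\ge1$ bound $\|b^{(m)}\|$. Taylor's formula gives
$$b(u+ax_i)\ge b(u)-2^{-i-1}-M|a|^m\qquad(u\in K_i,\ |a|\le1).$$
If $M\sum|a_i|^m\le1/4$, induction shows that $b\ge1/4$ at every partial sum of $\sum a_ix_i$. So all partial sums lie in $B_X$. This proves (3), and we may assume (3) for all $m$ sequences.

Put $e_i^*=A(\cdot,x_i^2,\dots,x_i^m)$. Independently for each $i$, choose $(\epsilon_i^2,\dots,\epsilon_i^m)$ uniformly among the sign vectors with product $1$. For finitely supported scalar sequences $a^2,\dots,a^m$ (the superscripts are indices),
$$\sum_ia_i^2\cdots a_i^m\,e_i^*(x)=\mathbb E\,A\Big(x,\sum_i\epsilon_i^2a_i^2x_i^2,\dots,\sum_i\epsilon_i^ma_i^mx_i^m\Big).$$
Every unit vector of $\ell_{m/(m-1)}$ is a pointwise product of $m-1$ unit vectors of $\ell_m$. By (3) and duality, $Vx=(e_i^*(x))_i$ therefore defines a bounded operator $V:X\to\ell_m$.

The sequence $(Vx_i^1)$ is weakly null and its terms have norm at least $1$. Such a sequence in $\ell_m$ has a subsequence that is equivalent to the unit vector basis and spans a complemented subspace [16, Sections 1.a and 2.a]. Together with (3) for $(x_i^1)$, this shows that the identity of $\ell_m$ factors through $X$.

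Finally, $b$ restricts to a $C^m$ bump on the resulting copy of $\ell_m$. So $m$ is even, by Kurzweil's theorem. ∎

The next lemma extends the Hilbert space obstruction of [6].

**Lemma 3.2** *Let $Z\subset X$ be a subspace isomorphic to $\ell_m$, with $m$ even and $2\le m\le k$. Then (d) fails. If $Z$ is complemented, then (a) and (e) fail as well.*

*Proof.* Let $e_0,e_1,\dots$ be the basis of $Z$ corresponding to the unit vectors. Put $w(t)=|t|\,t^{m-1}$ and
$$F\Big(\sum t_ie_i\Big)=-t_0+\sum_{i\ge1}w(t_i).$$
If $Z$ is complemented, extend $F$ to $X$ by composing it with a projection. In either case $F$ is Lipschitz on bounded subsets of its domain.

Suppose that $g$ is $\beta$-smooth near a point $z$ of this domain, and that $g\le g(z)$ on $\{F=F(z)\}$ near $z$. Let $P=T_zg$. We claim that
$$\limsup_iP^{[m]}(e_i)\le-|P^{[1]}(e_0)|.\tag{4}$$

Let $t_i$ be the coordinates of $z$, or of its projection. For fixed small $t$ put $s_i=w(t_i+t)-w(t_i)$. Then $s_i\to w(t)$ and $F(z+te_i+s_ie_0)=F(z)$ for $i\ge1$.

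Every continuous homogeneous polynomial on $\ell_m$ of degree between $1$ and $m-1$ tends to zero along the unit vectors [1]. So Taylor's formula of order $m$, applied to $g(z+te_i+s_ie_0)\le g(z)$, gives
$$t^m\limsup_iP^{[m]}(e_i)+w(t)P^{[1]}(e_0)\le o(t^m).$$
Since $m$ is even and $w(t)=t^m\operatorname{sign}t$, letting $t\to0$ from each side proves (4).

The functions $F+\delta_Z$ and $-F+\delta_Z$, equal to $+\infty$ off $Z$, satisfy (1) at $0$. Every test function for either of them, at any point, satisfies (4) with $|P^{[1]}(e_0)|=1$. Hence
$$\limsup_i(P_1+P_2)^{[m]}(e_i)\le-2$$
for all possible choices of $P_1,P_2$. So $\|P_1+P_2\|$ is bounded away from zero, and (d) fails. In the complemented case the same argument for $F$ and $-F$ disproves (a).

For (e), take $S_1=\{F\le0\}$ and $S_2=\{F\ge0\}$. The origin is extremal, with $a_i=-e_0/i$. Let $x_n,P_n$ be as in Definition 2.6, with $\varepsilon<1$. Both linear parts are nonzero, so $F(x_n)=0$, and (4) applies to both polynomials.

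Let $L$ be a Lipschitz constant of $F$ on $2B_X$. For $h\in B_X$ and small $t>0$ we have $x_1+t(h+Le_0)\in S_1$. Hence $1=\|P_1^{[1]}\|\le L|P_1^{[1]}(e_0)|$, and
$$\limsup_i(P_1+P_2)^{[m]}(e_i)\le-1/L.$$
This is impossible for small $\varepsilon$. ∎

Section 3.1 and the two lemmas show that each of (a), (e) and (g) implies (h), and that (d) implies (g). By Section 3.2, each of (b), (c) and (d) implies (h) too.

### 3.4 (h) ⇒ a theorem of sums

Condition (h) passes to $X^N$ and to $X\times\mathbb R$: take products of bumps, and expand multilinear forms in coordinates. The choice of an equivalent product norm does not matter, and we use the maximum norm.

Under (h), the derivative of a continuous polynomial $R$ of degree at most $k$ on $X^N$ maps bounded sets to relatively compact sets. Indeed, if $y_i\to y$ and $h_i\to h$ weakly, then $\langle R'(y_i)-R'(y),h_i\rangle\to0$. By weak sequential compactness of balls, $R'(y_i)\to R'(y)$ in norm, and the assertion follows.

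We need the finite dimensional theorem of sums in the following form.

**(CI)** *Let $u_1,\dots,u_N:\mathbb R^d\to\mathbb R$ be lsc. Let $\psi$ be a $C^2$ function on $(\mathbb R^d)^N$ that is unchanged when the same vector is added to all its arguments. Suppose that $\sum u_n(a_n)+\psi(a)$ has a minimum at $\bar a$. Then there are points $a_n^i$ and polynomials $q_n^i$ of degree at most two such that $u_n-q_n^i$ has a strict local minimum at $a_n^i$, the Hessians $(q_n^i)''$ are bounded, and, as $i\to\infty$,*
$$a_n^i\to\bar a_n,\qquad u_n(a_n^i)\to u_n(\bar a_n),\qquad (q_n^i)'(a_n^i)\to-\partial_n\psi(\bar a),\qquad\sum_n(q_n^i)''\to0 .$$

To obtain this, apply [3, Theorem 3.2] to the functions $-u_n$ and $\psi$. Since $\psi''(\bar a)$ annihilates the diagonal, that theorem gives limiting subjets $(-\partial_n\psi(\bar a),Q_n)$ of $u_n$ at $\bar a_n$ with $\sum Q_n\ge0$. In the approximating subjets, subtract $\sum Q_n$ from the first matrix and $I/i$ from every matrix.

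**Proposition 3.3** *Assume (h). Let $f_1,\dots,f_N$ be lsc on $X$, and let $\Phi$ be $\beta$-smooth near $\bar y\in X^N$. Suppose that $\sum f_n(y_n)-\Phi(y)$ has a finite local minimum at $\bar y$. Put $Q(h)=T_{\bar y}\Phi(h,\dots,h)$. Then for every $\varepsilon>0$ there are $x_n$ and $P_n\in D^k_\beta f_n(x_n)$ with*
$$\|x_n-\bar y_n\|<\varepsilon,\qquad|f_n(x_n)-f_n(\bar y_n)|<\varepsilon,$$
$$\|P_n^{[1]}-\partial_n\Phi(\bar y)\|<\varepsilon,\qquad\Big\|\sum P_n-Q\Big\|<\varepsilon .$$

The proof passes to finite dimensional marginal functions, as Lions does in [17]. The additional point is that, on a ball of radius $r$, the coupling can be replaced by a finite dimensional one with an error $o(r^k)$. A bump whose first $k$ derivatives are small absorbs an error of this size.

*Proof.* For $k=1$, take $x_n=\bar y_n$ and freeze all variables but one. So let $k\ge2$.

**1. Normalization.** After translations we may assume $\bar y=0$, $f_n(0)=0$ and $\Phi(0)=0$. Let $g_n$ be the linear function $\partial_n\Phi(0)$ for $n\ge2$, and put
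$$g_1(h)=\Phi(h,\dots,h)-\sum_{n\ge2}g_n(h).$$
Then $g_n'(0)=\partial_n\Phi(0)$ for all $n$, and $\sum T_0g_n=Q$.

The maps $x\mapsto T_xg_n$ are continuous, so we may replace $f_n$ by $f_n-g_n$ and $\Phi$ by $\Phi(y)-\sum g_n(y_n)$. Thus we may assume that $\Phi'(0)=0$ and that $\Phi$ vanishes on the diagonal. The polynomial $R=T_0\Phi$ has the same two properties.

**2. A finite dimensional coupling.** Fix $\eta\in(0,1)$. Choose $r\in(0,\eta)$ so small that, with $\sigma=\eta r^k$, the following hold on $\Omega=(rB_X)^N$:
$$\sum f_n(y_n)\ge\Phi(y),\qquad f_n(y_n)\ge-\eta,\qquad|\Phi-R|\le\sigma,\qquad\|R'\|\le\eta .$$
Let $\xi_1,\dots,\xi_M\in R'(\Omega)$ be a $\sigma/(2r)$-net of $R'(\Omega)$. Write $\hat y=y-(y_1,\dots,y_1)$. Since $R$ vanishes on the diagonal, the mean value theorem gives
$$|R(y)|\le\max_j|\langle\xi_j,\hat y\rangle|+\sigma\qquad(y\in\Omega).$$
With $\tau=\sigma/\log(2M)$ define
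$$\Psi(y)=\tau\log\sum_{j=1}^M2\cosh\big(\langle\xi_j,\hat y\rangle/\tau\big).$$
Then $\Psi(y)\ge\max_j|\langle\xi_j,\hat y\rangle|$, $\Psi(0)=\sigma$, and $\|\Psi'\|\le2\eta$ on $X^N$. In particular $\sum f_n(y_n)+\Psi(y)\ge-2\sigma$ on $\Omega$.

Put
$$\lambda=5\sigma\big(1-b(2\,\cdot/r)\big),\qquad G_n=f_n+\lambda+\delta_{rB_X},\qquad W(y)=\sum G_n(y_n)+\Psi(y).$$
Then
$$W(0)=\sigma,\qquad W(y)\ge3\sigma\ \text{ if }\|y_n\|\ge r/2\text{ for some }n.\tag{5}$$
Because $\sigma=\eta r^k$ and $r<1$, there is a constant $C$, depending only on $b$ and $k$, such that
$$\|T_x\lambda\|\le C\eta\qquad(x\in X).\tag{6}$$

**3. Marginal functions.** Choose a continuous linear surjection $A:X\to\mathbb R^d$ through which all components of all the $\xi_j$ factor. Then $\Psi(y)=\psi(Ay_1,\dots,Ay_N)$, where $\psi\ge0$ is smooth and has the invariance required in (CI). Define
$$u_n(a)=\min\Big\{N+2,\ \lim_{t\downarrow0}\inf\{G_n(x):|Ax-a|<t\}\Big\}.$$
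These functions are real valued and lsc. They are at least $-\eta$, and they equal $N+2$ outside a bounded set.

The function $U(a)=\sum u_n(a_n)+\psi(a)$ satisfies $U(0)\le\sigma$. On $\{U\le\sigma\}$ every $u_n(a_n)$ is less than $N+2$, so this set is compact. Hence $U$ has a minimum point $\bar a$, with $U(\bar a)\le\sigma$. Apply (CI), and keep only those $i$ for which $u_n(a_n^i)<N+2$ for all $n$.

**4. Return to $X$.** Fix $n$ and $i$. Let $K$ be a closed ball centered at $a_n^i$ on which $a_n^i$ is the only minimizer of $u_n-q_n^i$. Consider
$$H(x)=G_n(x)-q_n^i(Ax)+\delta_K(Ax).$$
The definition of $u_n$ and the inequality $G_n\ge u_n\circ A$ give $\inf H=(u_n-q_n^i)(a_n^i)$. By compactness of $K$ and strictness of the minimum, along every minimizing sequence of $H$ we have $Ax\to a_n^i$, and hence $G_n(x)\to u_n(a_n^i)$.

Stegall's principle therefore gives a functional $z_n^i$ and a minimizer $x_n^i$ of $H-z_n^i$ such that $Ax_n^i\in\operatorname{int}K$ and
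$$\|z_n^i\|<1/i,\qquad|Ax_n^i-a_n^i|<1/i,\qquad|G_n(x_n^i)-u_n(a_n^i)|<1/i .$$
It follows that $W(x_1^i,\dots,x_N^i)\to U(\bar a)\le\sigma$. For large $i$, (5) gives $\|x_n^i\|<r/2$. Since $\lambda$ and $\Psi$ are nonnegative, we also get $-\eta\le f_n(x_n^i)\le(N+1)\eta$.

Thus $q_n^i\circ A+z_n^i-\lambda$ is a test function for $f_n$ at $x_n^i$. Let $P_n^i$ be its Taylor polynomial there.

The derivative of $q_n^i\circ A$ at $x_n^i$ tends to $-A^*\partial_n\psi(\bar a)$. These limits have sum zero, by the invariance of $\psi$. Each has norm at most $2\eta$, because $A$ is onto and $\|\Psi'\|\le2\eta$. The sum of the Hessians of the functions $q_n^i\circ A$ tends to zero, and their higher derivatives vanish. With (6) we obtain
$$\limsup_i\|(P_n^i)^{[1]}\|\le(2+C)\eta,\qquad\limsup_i\Big\|\sum_nP_n^i\Big\|\le NC\eta .$$
It remains to take $\eta$ small and then $i$ large. ∎

### 3.5 (h) ⇒ (f)

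Since (h) passes to powers, it suffices by Section 3.2 to prove (b), (c) and (e) on $X$. The penalty arguments follow those in [21], with Proposition 3.3 supplying the higher derivatives. We need two standard tools.

**A smooth perturbation.** Let $W$ be lsc and bounded below on $X^N$, let $W(y^0)<\inf W+\eta$, and let $0<r\le1$. Apply Stegall's principle to
$$W(y)+3\eta\sum_n\big(1-b((y_n-y_n^0)/r)\big)$$
on the closed ball of radius $2r$ about $y^0$. For a small enough linear perturbation, the displayed function is less than $\inf W+2\eta$ at the minimizer $y$. Hence $\|y-y^0\|<r$. We obtain a $\beta$-smooth function $\gamma$ such that
$$W+\gamma\text{ has a local minimum at }y,\qquad W(y)<\inf W+2\eta,\qquad\|T_y\gamma\|\le C\eta r^{-k}.\tag{7}$$
Here $C$ depends only on $b$, $k$ and $N$.

**Leduc's function** [15]. Put $\mu(0)=0$ and
$$\mu(u)=\Big(\int_0^\infty b(tu)\,dt\Big)^{-1}\qquad(u\ne0).$$
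This function is positively homogeneous and $\beta$-smooth off the origin. For some $L$ it satisfies $\|u\|\le\mu(u)\le L\|u\|$ and $\|\mu'(u)\|\le L$. Since $\langle\mu'(u),u\rangle=\mu(u)$, we also have $\|\mu'(u)\|\ge1$.

**Proof of (b).** Let $\varphi(y)=\sum_n\|y_n-y_1\|$ and
$$M_i=\inf_y\Big\{\sum f_n(y_n)+i\varphi(y)\Big\}.$$
Then $M_i\le\Lambda(X)$. Since the $f_n$ are bounded below, $\varphi$ tends to zero along $1/i$-minimizers of these problems. Hence $M_i\to\Lambda(X)$.

Choose $\theta_i\in C^\infty(\mathbb R)$ vanishing near $(-\infty,0]$, with $0\le\theta_i'\le1$ and $\theta_i(t)\ge t-1/(2Ni^2)$. The function
$$\Gamma(y)=2i\sum_n\theta_i(\mu(y_n-y_1))$$
is $\beta$-smooth and invariant under diagonal translations. It satisfies $\|\Gamma'\|\le4iNL$ and
$$\max(0,\,2i\varphi-1/i)\le\Gamma\le2iL\varphi .$$
Put $W=\sum f_n(y_n)+\Gamma$, so that $\inf W\le\Lambda(X)$. Apply (7) with $\eta=1/i$ and $r=1$, and then Proposition 3.3 with $\Phi=-\Gamma-\gamma$. We get $x=(x_n)$ and $P_n\in D^k_\beta f_n(x_n)$ with
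$$W(x)<\Lambda(X)+2/i,\qquad\|P_n^{[1]}\|=O(i),\qquad\Big\|\sum P_n\Big\|=O(1/i).$$
Moreover,
$$M_i+i\varphi(x)\le W(x)+1/i<\Lambda(X)+3/i,$$
so $i\varphi(x)\to0$. Since $\operatorname{diam}(x_1,\dots,x_N)\le\varphi(x)$, all requirements of Definition 2.3 hold for large $i$.

**Proof of (e).** We may assume that the extremal point is $0$, that $\varepsilon<1$, and that $\varepsilon B_X\subset U$. Let $a$ be one of the vectors $a_i$; it is necessarily nonzero. Apply (7) to
$$W(y)=\delta_{S_1}(y_1)+\delta_{S_2\cap\varepsilon B_X}(y_2)+\mu(y_1-y_2-a),$$
with $y^0=0$, $\eta=2\mu(-a)$ and $r=\varepsilon/2$. At the resulting point, $\|y\|<\varepsilon/2$, and $u=y_1-y_2-a$ is nonzero by extremality.

So Proposition 3.3 applies to $\delta_{S_1},\delta_{S_2}$ and $\Phi=-\mu(y_1-y_2-a)-\gamma$. It gives $x_n\in S_n\cap\varepsilon B_X$ and $P_n\in N^k_\beta(x_n,S_n)$ with
$$\|P_1^{[1]}+\mu'(u)\|=O(\|a\|),\qquad\|P_1+P_2\|=O(\|a\|).$$
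For small $a$ we have $\|P_1^{[1]}\|\ge1/2$. Dividing both polynomials by this number proves (e).

**Proof of (c).** Choose $r'$ with
$$r<r'<\min\Big\{r+\varepsilon/2,\ \Lambda(Y)-\sum f_n(x)\Big\}.$$
Let $K\subset X\times\mathbb R$ be the closure of the convex set $\{(x+t(y-x),t):y\in Y,\ 0\le t\le1\}$. It has the following properties:

- $K+(L_Y\times\{0\})=K$;
- if $(u,1)\in K$, then $u\in Y$;
- if $(u,t)\in K$ and $y\in Y$, then $(u,t)+(1-t)(y-x,1)\in K$.

Put $D=\{z:d(z,[x,Y])\le h/2\}$. The space $X\times\mathbb R$ satisfies (h), and hence (b). Apply (b) there, with a small tolerance $\eta$, to
$$\tilde f_0(z,t)=\delta_K(z,t)-r't,\qquad\tilde f_n(z,t)=f_n(z)+\delta_D(z)\quad(1\le n\le N).$$
We obtain $(u,t)\in K$ and points $(x_n,t_n)$, all within $\eta$ of one another. We also obtain corresponding polynomials $\tilde P_0,\dots,\tilde P_N$ with $\|\sum_{n\ge0}\tilde P_n\|<\eta$. Comparing with $(x,0)$, and with the points of $K$ lying over $[x,Y]$, gives
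$$\sum f_n(x_n)-r't<\min\Big\{\sum f_n(x),\ \Lambda([x,Y])+\max(0,-r')\Big\}+\eta .\tag{8}$$

For small $\eta$, the points $x_n$ lie in $[x,Y]+\varepsilon B_X$ and in the interior of $D$. Also, (8) gives
$$\sum f_n(x_n)<\Lambda([x,Y])+|r'|+\eta<\Lambda([x,Y])+|r|+\varepsilon .$$
Moreover $t<1$ for small $\eta$. Otherwise $u\in Y$, and (8) would contradict $r'<\Lambda(Y)-\sum f_n(x)$.

Let $P_n$ and $R$ be the restrictions of $\tilde P_n$ and $\tilde P_0$ to $X\times\{0\}$. Then $P_n\in D^k_\beta f_n(x_n)$ and $\|\sum P_n+R\|<\eta$. The first property of $K$ gives $R\in N^k_\beta(0,L_Y)$.

For $n\ge1$ the function $\tilde f_n$ does not depend on its second variable, so $\tilde P_n^{[1]}=(P_n^{[1]},0)$. Since $t<1$, convexity and the third property of $K$ give $\tilde P_0^{[1]}(y-x,1)\le-r'$ for $y\in Y$. Therefore
$$r'\le\Big\langle\sum P_n^{[1]},y-x\Big\rangle+\eta(\|y-x\|+1)\qquad(y\in Y).$$
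For $\eta<r'-r$ this yields the required inequality. The proof of Theorem 2.1 is complete. ∎
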